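\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

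\begin{document}
\title{The Constrained Generalized Discrete-Time Riccati Equation: Reduction for Arbitrary Symmetric Weights, and Minimal Order for a Nonnegative Popov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study representations $X=X_0+V\Delta V^\top$ of all the solutions of the constrained generalized discrete-time algebraic Riccati equation, in which $\Delta$ solves a regular Riccati equation or a Stein equation. For an arbitrary symmetric Popov matrix, we give a procedure that either produces such a representation or shows that there is no solution. If the equation is solvable and its Popov function is positive semidefinite on the unit circle, we determine from the data the largest subspace on which all solutions agree. This gives a representation with $\Delta$ of the least possible order, and a formula for that order, with no controllability or spectral assumption. Without the sign condition, computing the least order is NP-hard.
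\end{abstract}

\section{Introduction}

The subject of this paper is the pair of conditions
\begin{gather}
X=A^\top XA-(A^\top XB+S)(R+B^\top XB)^\dagger(S^\top+B^\top XA)+Q,\label{gdare}\\
\ker(R+B^\top XB)\subseteq\ker(A^\top XB+S)\label{ker}
\end{gather}
on a real symmetric matrix $X$. Here $\dagger$ is the Moore--Penrose inverse, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and the \emph{Popov matrix}
\[
\Pi=\mat{Q&S\\S^\top&R}\in\R^{(n+m)\times(n+m)}
\]
is symmetric. We write $\Sigma=(A,B;\Pi)$ and refer to (\ref{gdare}--\ref{ker}) as CGDARE($\Sigma$), the constrained generalized discrete-time algebraic Riccati equation. It replaces the standard equation (DARE) in linear-quadratic problems where $R+B^\top XB$ may be singular \cite{SS,FN1}.

The solutions often have a common part, and removing it lowers the order of the equation. For the DARE, Ferrante \cite{F04} removed iteratively the part due to a singular closed-loop matrix. Ferrante and Wimmer \cite{FW} did so in one step, using the deflating subspace at zero of the extended symplectic pencil. For CGDARE($\Sigma$) with $\Pi\ge0$, it is shown in \cite{FN2} that all solutions agree on the generalized kernel of the closed-loop matrix. The closest result to ours is that of Ntogramatzidis and Ferrante \cite{NF}: if $\Pi\ge0$, two alternating reductions lead either to a Stein equation or to a DARE in which $R$ and $A-BR^{-1}S^\top$ are non-singular. The procedure stops there, although the solutions may still have a large common part. In Example~\ref{ex1} it leaves the order $n$ unchanged, while the least possible order is $2$.

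We improve this result in two ways. Theorem~\ref{th1} removes the assumption $\Pi\ge0$. Theorem~\ref{th2}, which is the main result, extracts the \emph{whole} common part of the solutions, without computing a solution first, and gives a formula for the resulting minimal order. It applies to every solvable equation whose Popov function is positive semidefinite on the unit circle, hence to every solvable equation considered in \cite{NF}. Uncontrollable modes, eigenvalues on the unit circle and arbitrary Jordan blocks are all allowed. Proposition~\ref{hard} shows that, without the sign condition, it is NP-hard even to decide whether the minimal order is positive.

Several of our tools come from earlier work. The subspace recursion in Theorem~\ref{th1} is a form of the Wong sequence, which Poloni and Reis \cite{PR} used to deflate continuous-time Lur'e equations. The link between solutions and invariant Lagrangian subspaces is classical, as is the theory of the controllable case \cite{LR}. In that case, the subspace that we attach to a unimodular eigenvalue is the familiar span of the first halves of the Jordan chains; see also \cite{AW}. The role of the signs of the Jordan blocks for invariant Lagrangian subspaces is studied in \cite{RR,FMX}. The construction of solutions from non-singular solutions of a Lyapunov or Stein equation on an invariant subspace appears in \cite{Sch,AF}. What we add is the exact span of those invariant Lagrangian subspaces that are graphs, when no form of controllability is available.

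\section{Problem formulation and preliminaries}

Let $\cX(\Sigma)$ be the set of solutions of CGDARE($\Sigma$). Put $E=[\,I_n\ \ 0\,]$ and $F=[\,A\ \ B\,]$. For symmetric $X$ define
\[
\Pi_X=\Pi+F^\top XF-E^\top XE=\mat{Q+A^\top XA-X&S_X\\S_X^\top&R_X},\qquad
K_X=R_X^\dagger S_X^\top,\qquad A_X=A-BK_X.
\]
We call $\Sigma$ \emph{regular} if $R$ and $A-BR^{-1}S^\top$ are non-singular. Void matrices are allowed and count as non-singular. For $m=0$ the equation is a Stein equation, and for $n=0$ it has exactly one (void) solution.

A \emph{reduction of order $d$} of $\Sigma$ consists of a symmetric $X_0$, a matrix $V\in\R^{n\times d}$ of full column rank, and a triple $\Sigma'$ with $d$ states, such that
\[
\cX(\Sigma)=\{X_0+V\Delta V^\top:\ \Delta\in\cX(\Sigma')\}.
\]
The reduction is \emph{regular} if $\Sigma'$ is. Reductions can be composed. If $\cX(\Sigma)\ne\emptyset$, let
\[
\cU_*=\bigcap_{X,Y\in\cX(\Sigma)}\ker(X-Y),\qquad d_*(\Sigma)=n-\dim\cU_*.
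\]
Whenever all solutions have the form $X_0+V\Delta V^\top$, we have $\ker V^\top\subseteq\cU_*$. Thus \emph{no reduction has order smaller than $d_*(\Sigma)$}. Also, $d_*(\Sigma')=d_*(\Sigma)$ for every reduction, because $V$ is injective and $V^\top$ is surjective. Our problem is to find $d_*(\Sigma)$, and a regular reduction of this order, from the data.

The sign condition under which we solve it concerns the \emph{Popov function} $\Phi$:
\begin{equation}\label{sign}
\Phi(z)=\Psi(z)^*\,\Pi\,\Psi(z)\ge0\quad\text{for }|z|=1,\ z\notin\sigma(A),\qquad\text{where }\Psi(z)=\mat{(zI-A)^{-1}B\\I_m}.
\end{equation}
It holds whenever $\Pi\ge0$.

Vectors of $\R^{2n}$ and $\C^{2n}$ are written as pairs $(x,p)$, and we use the skew-Hermitian form
\[
\omega\big((x,p),(x',p')\big)=x^*p'-p^*x'.
\]
The $\omega$-orthogonal complement of a subspace $\cC$ is denoted by $\cC^\omega$. The subspace is \emph{neutral} if $\cC\subseteq\cC^\omega$, and \emph{Lagrangian} if $\cC=\cC^\omega$. A vector $(x,p)$ is \emph{vertical} if $x=0$. The real Lagrangian subspaces with no non-zero vertical vector are exactly the graphs $\cG(X)=\{(x,Xx)\}$ of symmetric matrices. We identify real subspaces with their complexifications when convenient. Finally, for a subspace $\cC\subseteq\R^{2n}$ let
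\[
\Theta(\cC)=\{(Ew,p):\ w\in\R^{n+m},\ \Pi w+F^\top p'=E^\top p\ \text{ for some $p'$ with }(Fw,p')\in\cC\}.
\]

\section{Mathematical preliminaries}

The first lemma restates the equation without pseudo-inverses. Its last part is known; see \cite{SS}.

\begin{lemma}\label{l1}
A symmetric $X$ belongs to $\cX(\Sigma)$ if and only if $E\ker\Pi_X=\R^n$, or equivalently $\cG(X)\subseteq\Theta(\cG(X))$. In that case:
\begin{description}
\item[(i)] $\Pi_Xw=E^\top y$ implies $y=0$;
\item[(ii)] condition \eqref{sign} holds if and only if $R_X\ge0$.
\end{description}
\end{lemma}
\begin{proof}
Condition \eqref{ker} says that $S_X^\top=R_XK$ for some $K$. For any such $K$ we have $S_XR_X^\dagger S_X^\top=K^\top R_XK=S_XK$. Hence (\ref{gdare}--\ref{ker}) hold if and only if $\Pi_X\smat{I\\-K}=0$ for some $K$, that is, $E\ker\Pi_X=\R^n$. By the definition of $\Theta$, this is the stated inclusion.

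In (i), $y$ is orthogonal to $E\ker\Pi_X$, so $y=0$. For (ii), note that $\Pi_X=[\,K_X\ \ I\,]^\top R_X[\,K_X\ \ I\,]$ and $F\Psi(z)=zE\Psi(z)$. On the unit circle this gives $\Phi=\Psi^*\Pi_X\Psi=\Lambda^*R_X\Lambda$, where $\Lambda(z)=I+K_X(zI-A)^{-1}B$ is invertible for all but finitely many $z$.
\end{proof}

Both of our reductions rest on the next lemma.

\begin{lemma}\label{l2}
Let $\cC\subseteq\R^{2n}$ be a neutral subspace with no non-zero vertical vector, such that $\cC\subseteq\Theta(\cC)$. Write $\cC=\im\smat{U\\Y}$, with $[\,U\ \ V\,]$ an orthogonal matrix, and set
\[
X_0=YU^\top+UY^\top-UU^\top YU^\top,\quad D=\diag(V,I_m),\quad
\Sigma_1=(V^\top AV,\,V^\top B;\,D^\top\Pi_{X_0}D).
\]
Then the solutions $X\in\cX(\Sigma)$ with $\cC\subseteq\cG(X)$ are exactly the matrices $X_0+V\Delta V^\top$ with $\Delta\in\cX(\Sigma_1)$. Moreover, the Popov matrix $\Pi_1$ of $\Sigma_1$ satisfies $(\Pi_1)_\Delta=D^\top\Pi_XD$.
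\end{lemma}
\begin{proof}
By neutrality $U^\top Y$ is symmetric, so $X_0$ is symmetric and $X_0U=Y$. A symmetric $X$ therefore satisfies $\cC\subseteq\cG(X)$ if and only if $X=X_0+V\Delta V^\top$ with $\Delta$ symmetric. Fix such an $X$. The identity $(\Pi_1)_\Delta=D^\top\Pi_XD$ follows by substitution. Let
\[
\mathcal N=\{w\in\ker\Pi_{X_0}:\ Ew\in\im U,\ Fw\in\im U\}.
\]
Then $\Pi_X\mathcal N=0$. The inclusion $\cC\subseteq\Theta(\cC)$ gives $E\mathcal N=\im U$, so $\mathcal N+\im D=\R^{n+m}$. As $\Pi_X$ is symmetric, it follows that $\ker\Pi_X=\mathcal N+D\ker(\Pi_1)_\Delta$. Hence
\[
E\ker\Pi_X=\im U\oplus V\,[\,I\ \ 0\,]\ker(\Pi_1)_\Delta,
\]
and Lemma~\ref{l1} completes the proof.
\end{proof}

For a regular $\Sigma$, put $A_0=A-BR^{-1}S^\top$, $Q_0=Q-SR^{-1}S^\top$ and $G=BR^{-1}B^\top$. The \emph{symplectic matrix} of $\Sigma$ is
\[
Z=\mat{A_0+GA_0^{-\top}Q_0&-GA_0^{-\top}\\-A_0^{-\top}Q_0&A_0^{-\top}}.
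\]
We recall its standard properties.

\begin{lemma}\label{l3}
Let $\Sigma$ be regular. Then $Z$ preserves $\omega$, and $\Theta(\cC)=Z^{-1}\cC$ for all $\cC$. A symmetric $X$ is a solution if and only if $\cG(X)$ is $Z$-invariant. In that case $R_X$ and $A_X$ are non-singular, and in the coordinates $(x,p-Xx)$, which preserve $\omega$ and verticality,
\begin{equation}\label{tri}
Z=\mat{A_X&-G_XA_X^{-\top}\\0&A_X^{-\top}},\qquad G_X=BR_X^{-1}B^\top.
\end{equation}
\end{lemma}
\begin{proof}
Eliminating $u$ shows that $Z(x,p)=(x',p')$ if and only if some $w=(x,u)$ satisfies $Fw=x'$ and $\Pi w+F^\top p'=E^\top p$. This gives $\Theta(\cC)=Z^{-1}\cC$, and the invariance criterion follows from Lemma~\ref{l1}. For any two sets of vectors related in this way,
\begin{equation}\label{green}
x_1^\top p_2=w_1^\top\Pi w_2+(x_1')^\top p_2',
\end{equation}
so $Z$ preserves $\omega$. For a solution $X$,
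\[
\mat{I&0\\B^\top X&I}\mat{A&B\\S^\top&R}\mat{I&0\\-K_X&I}=\mat{A_X&B\\0&R_X},
\]
and the left-hand side is non-singular. In the new coordinates, $Z$ is the symplectic matrix of $(A,B;\Pi_X)$, which is \eqref{tri}.
\end{proof}

\section{Main results}

\subsection{Reduction for an arbitrary symmetric Popov matrix}

Our first reduction needs only the computation of null spaces and the choice of one scalar.

\begin{theorem}\label{th1}
Let $\Pi$ be any symmetric matrix. Define $\cL_0=\{0\}$, $\cL_{j+1}=\Theta(\cL_j)$ and $\cL=\cL_n$.
\begin{description}
\item[(i)] If $\cL$ contains a non-zero vertical vector, then $\cX(\Sigma)=\emptyset$.
\item[(ii)] Otherwise, $\Sigma$ has a regular reduction of order $n-\dim\cL$, constructed in the proof. If $\Sigma$ is solvable and satisfies \eqref{sign}, the same is true of the reduced triple $\Sigma'$.
\end{description}
\end{theorem}
\begin{proof}
Since $\Theta$ is monotone, the subspaces $\cL_j$ increase. They are neutral, by induction and \eqref{green}, which does not use regularity. Hence $\dim\cL_j\le n$ and $\Theta(\cL)=\cL$.

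Let $X$ be a solution, and assume $\cL_j\subseteq\cG(X)$. If $(Ew,p)\in\cL_{j+1}$, with $w,p'$ as in the definition of $\Theta$, then $p'=XFw$. Thus $\Pi_Xw=E^\top(p-XEw)$, and Lemma~\ref{l1}(i) gives $p=XEw$. By induction $\cL\subseteq\cG(X)$, which proves (i).

For (ii), Lemma~\ref{l2} with $\cC=\cL$ gives a reduction $(X_0,V,\Sigma_1)$ of the stated order. Denote the matrices of $\Sigma_1$ by $A_1,B_1,Q_1,S_1,R_1$. Suppose that
\[
A_1\xi+B_1u=0,\qquad S_1^\top\xi+R_1u=0,
\]
and let $w=(V\xi,u)$. The first equality gives $Fw\in\im U$, so $(Fw,X_0Fw)\in\cL$. The second gives $\Pi_{X_0}w=E^\top y$ for some $y$. Therefore $(V\xi,X_0V\xi+y)\in\Theta(\cL)=\cL$, which forces $\xi=0$ and then $y=0$. Consequently,
\[
\xi=0,\qquad u\in\cK:=\ker B_1\cap\ker S_1\cap\ker R_1 .
\]
Let the columns of $\Omega$ be an orthonormal basis of $\cK^\perp$. Form $\Sigma_2$ by replacing $B_1,S_1,R_1$ with $B_2=B_1\Omega$, $S_2=S_1\Omega$ and $R_2=\Omega^\top R_1\Omega$. Up to an orthogonal change of inputs, this only deletes zero rows and columns, so $\cX(\Sigma_2)=\cX(\Sigma_1)$. By the preceding argument, the square matrix $\smat{A_1&B_2\\S_2^\top&R_2}$ is injective, hence non-singular.

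In particular, $\ker B_2\cap\ker R_2=\{0\}$. Taking the imaginary part of $u^*(R_2+\mathrm iB_2^\top B_2)u$ shows that $R_2+\mathrm iB_2^\top B_2$ is non-singular. So $R_2+cB_2^\top B_2$ is non-singular for all but finitely many real $c$. Fix such a $c$ and put $\Sigma'=(A_1,B_2;(\Pi_2)_{cI})$. Its block $R'=R_2+cB_2^\top B_2$ is non-singular, and so is
\[
\mat{A_1&B_2\\S'^\top&R'}=\mat{I&0\\cB_2^\top&I}\mat{A_1&B_2\\S_2^\top&R_2}.
\]
Taking a Schur complement shows that $\Sigma'$ is regular. The required reduction is $(X_0+cVV^\top,V,\Sigma')$. For corresponding solutions $X$ and $\Delta$, the matrix $R_X$ is congruent to $\diag(R'_\Delta,0)$. The last assertion thus follows from Lemma~\ref{l1}(ii).
\end{proof}

\begin{remark}
The procedure of \cite{NF} starts by replacing $A,Q,S$ with $A-BR^\dagger S^\top$, $Q-SR^\dagger S^\top$, $0$. This step is not valid for indefinite $\Pi$. For $A=B=S=1$ and $Q=R=0$, the only solution is $X=-1$, while the only solution of the transformed equation is $X=0$.
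\end{remark}

\subsection{Reduction to the minimal order}

Throughout this subsection, $\Sigma$ is solvable and satisfies \eqref{sign}. We denote by $\Sigma'$ the regular triple of Theorem~\ref{th1}, by $n'$ its order, and by $Z$ its symplectic matrix. If $\Sigma$ is already regular, we may take $\Sigma'=\Sigma$.

For $\lambda\in\sigma(Z)$, let $\F=\R$ if $\lambda$ is real and $\F=\C$ otherwise. Let $\cH_\lambda\subseteq\F^{2n'}$ be the generalized eigenspace. We define an integer $k_\lambda$ and a subspace $\cS_\lambda\subseteq\cH_\lambda$ in terms of $Z$ alone.

\medskip\noindent\emph{Eigenvalues with $|\lambda|\ne1$.} Let $k_\lambda$ be the greatest length of a Jordan chain at $\lambda$ whose eigenvector is not vertical, with $k_\lambda=0$ if there is none. Put
\[
\cS_\lambda=\ker(Z-\lambda I)^{k_\lambda}.
\]

\noindent\emph{Eigenvalues with $|\lambda|=1$.} On $\cH_\lambda$, let $T=(Z-\lambda I)(Z+\lambda I)^{-1}$. This map is nilpotent, has the same invariant subspaces and Jordan block sizes as $Z|_{\cH_\lambda}$, and satisfies $\omega(Tv,v')=-\omega(v,Tv')$. Hence the forms
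\[
q_a(v)=\omega(T^{a-1}v,T^av)=(-1)^{a-1}\omega(v,T^{2a-1}v),\qquad a\ge1,
\]
are real-valued. Let $k_\lambda$ be the largest $s\ge1$ such that either
\begin{itemize}
\item $s$ is odd and $T$ has a Jordan block of size $s$, or
\item $s$ is even and $q_{s/2}$ takes a negative value on $\ker T^s$.
\end{itemize}
Set $k_\lambda=0$ if there is no such $s$. Put
\[
\cS^0_\lambda=\sum_{j\ge0}T^j\ker T^{k_\lambda+2j}.
\]
We take $\cS_\lambda=\cS_\lambda^0$, except in one situation. Call $\lambda$ \emph{exceptional} if all the following hold:
\begin{itemize}
\item $\lambda=\pm1$ and $k_\lambda=2h$ with $h\ge1$;
\item $T^{2h}=0$ and $\rank T^{2h-1}=2$;
\item there is $v_0$ such that $q_h(v_0)=0$ and $T^{2h-1}v_0$ is non-zero and vertical.
\end{itemize}
Then $q_h$ is a real quadratic form of rank two, and it vanishes at the vector $v_0$, which lies outside its radical $\ker T^{2h-1}$. Its zero set is therefore the union of two hyperplanes of $\cH_\lambda$. We let $\cS_\lambda$ be the one that does not contain $v_0$. The proof below shows that the choice of $v_0$ is immaterial.

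\medskip
Since $\cS_{\bar\lambda}=\overline{\cS_\lambda}$, the sum $\cS=\bigoplus_\lambda\cS_\lambda$ is a real subspace.

\begin{theorem}\label{th2}
Let $\Sigma$ satisfy \eqref{sign}, for instance let $\Pi\ge0$, and let $\cX(\Sigma)\ne\emptyset$. Then:
\begin{description}
\item[(i)] The graphs of the solutions of CGDARE($\Sigma'$) span $\cS$, and their intersection is $\cS^\omega$.
\item[(ii)] Let $\eta\in\{0,1,2\}$ be the number of exceptional eigenvalues. With the sums running over the Jordan blocks of $Z$, of eigenvalue $\lambda$ and size $s$,
\begin{equation}\label{order}
d_*(\Sigma)=\sum_{|\lambda|\ne1}\min\{s,k_\lambda\}+\sum_{|\lambda|=1}\min\Big\{s,\Big\lfloor\frac{s+k_\lambda}{2}\Big\rfloor\Big\}-\eta-n'.
\end{equation}
\item[(iii)] Applying Lemma~\ref{l2} to $\Sigma'$ with $\cC=\cS^\omega$, and then Theorem~\ref{th1}, yields a regular reduction of $\Sigma$ of order $d_*(\Sigma)$. No reduction has smaller order.
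\end{description}
\end{theorem}

The proof treats one eigenvalue at a time. As $Z$ preserves $\omega$, the space $\cH_\lambda$ is non-degenerately paired with $\cH_{1/\bar\lambda}$ and is $\omega$-orthogonal to every other generalized eigenspace. For a $Z$-invariant $\cM\subseteq\cH_\lambda$, put $\cM^\circ=\cM^\omega\cap\cH_{1/\bar\lambda}$, which is again invariant. Call $\cM$ \emph{admissible} if neither $\cM$ nor $\cM^\circ$ contains a vertical eigenvector of $Z$ and, when $|\lambda|=1$, also $\cM^\circ=\cM$.

\begin{lemma}\label{l4}
The admissible subspaces of $\cH_\lambda$ are exactly the subspaces $\cG(X)\cap\cH_\lambda$ with $X\in\cX(\Sigma')$.
\end{lemma}
\begin{proof}
Fix $X\in\cX(\Sigma')$. Its graph is the direct sum of the subspaces $\cM_\mu=\cG(X)\cap\cH_\mu$. Since it is Lagrangian, $\cM_\mu^\circ=\cM_{1/\bar\mu}$. So each $\cM_\mu$ is admissible.

Conversely, let $\cM$ be admissible. Replace the components of $\cG(X)$ at $\lambda$ and $1/\bar\lambda$ by $\cM$ and $\cM^\circ$, and those at $\bar\lambda$ and $1/\lambda$ by their conjugates. These prescriptions agree when some of the four numbers coincide. We obtain a real invariant Lagrangian subspace $\cG$ with no vertical eigenvector. By Lemma~\ref{l3}, it suffices to show that $\cG$ has no non-zero vertical vector.

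Use the coordinates \eqref{tri}, in which $G_X\ge0$ by Lemma~\ref{l1}(ii). Choose $\zeta\notin\sigma(Z)$ with $|\zeta|=1$. Let $v=(0,p)\in\cG$ and $y=(A_X-\zeta I)^{-*}p$. The vector $(Z-\zeta I)^{-1}v$ lies in $\cG$, and its first component is $-\bar\zeta(A_X-\zeta I)^{-1}G_Xy$. Hence
\[
0=\omega\big(v,(Z-\zeta I)^{-1}v\big)=\bar\zeta\,y^*G_Xy .
\]
So $G_Xy=0$, and $(Z-\zeta I)^{-1}v$ is vertical. The vertical vectors of $\cG$ thus form a subspace invariant under $(Z-\zeta I)^{-1}$. It contains no eigenvector, so it is zero.
\end{proof}

\begin{proposition}\label{p1}
If $|\lambda|\ne1$, the admissible subspaces of $\cH_\lambda$ span $\cS_\lambda$.
\end{proposition}
\begin{proof}
Write $N=Z-\lambda I$ and $k=k_\lambda$. A Jordan chain in an admissible subspace has a non-vertical eigenvector, hence length at most $k$. So admissible subspaces lie in $\ker N^k$. This also settles the case $k=0$.

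Let $k\ge1$. The vectors $v\in\ker N^k$ for which $f=N^{k-1}v$ is not vertical form the complement of a proper subspace, so they span $\ker N^k$. Fix such a $v$ and an admissible $\cM$. Let $y_1,\dots,y_r$ generate a Jordan basis of $\cM$, with chain lengths $s_i\le k$ and eigenvectors $f_i=N^{s_i-1}y_i$. The $f_i$ are independent modulo vertical vectors. Conversely, any Jordan chains whose eigenvectors have this property span a subspace with no vertical eigenvector.

Suppose first that $f,f_1,\dots,f_r$ are independent modulo vertical vectors. Adding the chain of $v$ to $\cM$ creates no vertical eigenvector and only shrinks $\cM^\circ$. So $v$ lies in an admissible subspace.

Otherwise $f\equiv\sum c_if_i$ modulo vertical vectors, and we may assume $c_1\ne0$. Let $\cM_\varepsilon$ be the invariant subspace generated by $y_1+\varepsilon v,y_2,\dots,y_r$, for small real $\varepsilon\ne0$. The eigenvector of the first chain is $\varepsilon f$ if $s_1<k$, and $f_1+\varepsilon f$ if $s_1=k$. In both cases it is independent of $f_2,\dots,f_r$ modulo vertical vectors. So $\cM_\varepsilon$ has no vertical eigenvector.

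Since $\cM^\circ$ has no vertical eigenvector, the functionals $\omega(N^jy_i,\cdot)$, $0\le j<k$, are jointly injective on the vertical vectors of $\ker(Z-\bar\lambda^{-1}I)$. This persists when $y_1$ is slightly perturbed. Hence $\cM_\varepsilon$ is admissible, and $v\in\cM+\cM_\varepsilon$.
\end{proof}

On the unit circle we need adapted coordinates.

\begin{lemma}\label{l5}
Let $|\lambda|=1$. There are coordinates $(x,p)\in\F^\nu\times\F^\nu$ on $\cH_\lambda$ in which $\omega$ has its standard form,
\[
T=\mat{-\tau^*&-\Gamma\\0&\tau}\quad\text{with }\Gamma\ge0,
\]
and an eigenvector is vertical if and only if $x=0$. In particular, $\F^\nu\times\{0\}$ is admissible.
\end{lemma}
\begin{proof}
Start from \eqref{tri}. A change of coordinates $\diag(C,C^{-*})$ over $\F$ preserves $\omega$, verticality and $G_X\ge0$. We may thus assume $A_X=\diag(A_1,A_2)$, with $\sigma(A_1)=\{\lambda\}$ and $\lambda\notin\sigma(A_2)$; transposes in \eqref{tri} now become adjoints. Partition $G_X=(G_{ij})$, $x$ and $p$ accordingly.

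The invariant subspace $\{p_2=0\}$ is the direct sum of $\cH_\lambda$ and the invariant subspace $\{x_1=0,\ p=0\}$. So $(x_1,p_1)$ are coordinates on $\cH_\lambda$. In them $\omega$ is standard, and $Z$ acts as $\smat{A_1&-G_{11}A_1^{-*}\\0&A_1^{-*}}$. The identity $T=I-2\lambda(Z+\lambda I)^{-1}$ and the skew-adjointness of $T$ give the stated form, with
\[
\Gamma=2(A_1+\lambda I)^{-1}G_{11}(A_1+\lambda I)^{-*}.
\]
If an eigenvector has $x_1=0$, then $G_{11}p_1=0$. As $G_X\ge0$, also $G_{21}p_1=0$. Then $(A_2-\lambda I)x_2=0$, so $x_2=0$ and the eigenvector is vertical. The converse is clear.
\end{proof}

In these coordinates put $g(p,p')=p^*\Gamma p'$. For $v=(x,p)$, $v'=(x',p')$ and $r\ge0$,
\begin{equation}\label{star}
\omega(v,T^rv')=x^*\tau^rp'-(-1)^r(\tau^rp)^*x'+\sum_{i+j=r-1}(-1)^i\,g(\tau^ip,\tau^jp').
\end{equation}
The next lemma produces admissible subspaces.

\begin{lemma}\label{l6}
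Let $\cP=\F^\nu\times\cW$ be $T$-invariant. Suppose that $\omega(v,T^\ell v')=0$ for all $v,v'\in\cP$, where $\ell\ge0$, and put $h=\lfloor\ell/2\rfloor$.
\begin{description}
\item[(i)] $\tau^\ell\cW=0$, and $\Gamma\tau^i\cW=0$ for all $i\ge h$.
\item[(ii)] If $\ell\ge1$ and $\tau^{\ell-1}\cW\ne0$, then $\cP$ is spanned by admissible subspaces, except possibly when
\begin{equation}\label{exc}
\F=\R,\qquad\ell=2h,\qquad\dim\tau^{\ell-1}\cW=1,\qquad\Gamma\tau^{h-1}\cW=0 .
\end{equation}
\end{description}
\end{lemma}
\begin{proof}
(i) The subspace $\cW$ is $\tau$-invariant, and \eqref{star} vanishes on $\cP$ for all $r\ge\ell$. Taking $p=0$ gives $\tau^\ell\cW=0$. Now let $p\in\cW$, and let $i$ be the largest index, if any, with $\Gamma\tau^ip\ne0$. For $v=v'=(0,p)$ and $r=2i+1$, the right-hand side of \eqref{star} is $\pm g(\tau^ip,\tau^ip)\ne0$. So $2i+1<\ell$, that is, $i<h$.

(ii) Suppose that $\cU\subseteq\cW$ is $\tau$-invariant and carries a non-degenerate Hermitian form $P$ with
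\begin{equation}\label{lyap}
P(\tau p',p)+P(p',\tau p)=-g(p',p)\qquad(p,p'\in\cU).
\end{equation}
Consider
\[
\cM=\{(x,p):\ p\in\cU,\ \ p'^*x=P(p',p)\text{ for all }p'\in\cU\}.
\]
This subspace has dimension $\nu$. It is neutral because $P$ is Hermitian, and $T$-invariant by \eqref{lyap}. It has no non-zero vector with $x=0$, because $P$ is non-degenerate. So $\cM$ is admissible, and $\cM+(\F^\nu\times\{0\})=\F^\nu\times\cU$. It remains to show that such subspaces $\cU$ span $\cW$.

Let $Y$ be a matrix with one or two columns in $\cW$, such that $\tau^{\ell-1}Y$ has full column rank. The columns of $Y,\tau Y,\dots,\tau^{\ell-1}Y$ are then a basis of an invariant subspace $\cU$. The blocks $g_{ij}=(\tau^iY)^*\Gamma\tau^jY$ vanish unless $i,j<h$. In terms of the corresponding blocks of $P$, equation \eqref{lyap} reads
\begin{equation}\label{rec}
P_{i+1,j}+P_{i,j+1}=-g_{ij}\quad(i,j\ge0),\qquad P_{ij}=0\ \text{ if }\max\{i,j\}\ge\ell .
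\end{equation}
The blocks $-\sum_{t=0}^{j-1}(-1)^tg_{i+t,\,j-1-t}$ satisfy the recursion and vanish for $i+j\ge2h$. As $2h\le\ell$, they solve \eqref{rec}. Let $P^0$ be the Hermitian part of this solution. It is again a solution, and it vanishes for $i+j\ge2h$.

For a square matrix $\Xi$, define $P^1_{ij}=(-1)^i\Xi$ if $i+j=\ell-1$, and $P^1_{ij}=0$ otherwise. This solves the homogeneous version of \eqref{rec}. If $\Xi$ is non-singular and $\Xi^*=(-1)^{\ell-1}\Xi$, then $P^1$ is Hermitian and non-degenerate, and so is $P^0+cP^1$ for large real $c$. We can choose:
\begin{itemize}
\item one column and $\Xi=1$, if $\ell$ is odd;
\item one column and $\Xi=\mathrm i$, if $\ell$ is even and $\F=\C$;
\item two columns and $\Xi=\smat{0&1\\-1&0}$, if $\ell$ is even, $\F=\R$ and $\dim\tau^{\ell-1}\cW\ge2$.
\end{itemize}
In each case the first column of $Y$ can be any $p\in\cW$ with $\tau^{\ell-1}p\ne0$, and these vectors span $\cW$.

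Apart from \eqref{exc}, there remains only the case $\F=\R$, $\ell=2h$, $\Gamma\tau^{h-1}\cW\ne0$. The vectors $p\in\cW$ with $\tau^{\ell-1}p\ne0$ and $\Gamma\tau^{h-1}p\ne0$ form the complement of two proper subspaces, so they span $\cW$. Take $Y=p$. Equation \eqref{rec} at $i=j=h-1$ gives $2P^0_{h,h-1}=-g_{h-1,h-1}\ne0$. The other equations with $i+j=\ell-2$ have zero right-hand side. Hence every entry $P^0_{ij}$ with $i+j=\ell-1$ equals $\pm P^0_{h,h-1}$. The entries with $i+j\ge\ell$ vanish, so $P^0$ is non-degenerate.
\end{proof}

\begin{proposition}\label{p2}
If $|\lambda|=1$, the admissible subspaces of $\cH_\lambda$ span $\cS_\lambda$.
\end{proposition}
\begin{proof}
Write $k=k_\lambda$ and $h=\lfloor k/2\rfloor$.

\emph{Step 1: every invariant neutral subspace lies in $\cS^0_\lambda$.} Suppose that the nilpotency index $s$ of $T$ exceeds $k$. By the definition of $k$, we have $s=2a$ and $q_a\ge0$. As $\omega$ is non-degenerate and $T^{s-1}\ne0$, the form $q_a$ is not zero. Choose $y$ with $q_a(y)=1$. The Gram matrix of $\omega$ on $y,Ty,\dots,T^{s-1}y$ is anti-triangular with non-zero anti-diagonal. So this chain splits off, and we can repeat the argument on its $\omega$-orthogonal complement. We arrive at an $\omega$-orthogonal decomposition into invariant subspaces
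\[
\cH_\lambda=\mathcal Y_1\oplus\dots\oplus\mathcal Y_r\oplus\cH',\qquad T^k\cH'=0,
\]
where $\mathcal Y_i$ is spanned by a chain of length $2a_i>k$, with generator $y_i$ and $q_{a_i}(y_i)=1$.

Let $v=\sum v_i+v'$ belong to an invariant neutral subspace. Write each non-zero $v_i$ as $c_iT^{b_i}y_i$ plus terms with higher powers of $T$, with $c_i\ne0$. If such terms are present, let $a=\max(a_i-b_i)$. If $2a>k$, then $q_a(v')=0$, and
\[
q_a(v)=\sum_{i:\ a_i-b_i=a}|c_i|^2>0,
\]
contradicting neutrality. Hence $2a_i\le k+2b_i$, and $v_i\in T^{b_i}\ker T^{k+2b_i}$. Also $v'\in\ker T^k$. So $v\in\cS^0_\lambda$.

\emph{Step 2: Lemma~\ref{l6} applies to $\cS^0_\lambda$ with $\ell=k$.} The subspace $\cS_\lambda^0$ is invariant. By Step 1 it contains $\F^\nu\times\{0\}$, so $\cS_\lambda^0=\F^\nu\times\cW$ for some $\cW$. If $y\in\ker T^{k+2i}$ and $y'\in\ker T^{k+2j}$, then $\omega(T^iy,T^{k+j}y')=0$, because $T^{k+i+j}$ annihilates $y$ or $y'$. Thus the hypothesis of the lemma holds. If $k=0$, part (i) gives $\cW=0$, and the proof is complete.

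Let $k\ge1$. We claim that $\tau^{k-1}\cW\ne0$. Suppose not, and evaluate \eqref{star} with $r=k-1$ on $\ker T^k\subseteq\cS_\lambda^0$, using Lemma~\ref{l6}(i). If $k$ is odd, all terms vanish. Then $T^{k-1}\ker T^k$ lies in the $\omega$-orthogonal complement of $\ker T^k$ in $\cH_\lambda$, which is $\im T^k$. This is impossible, since $T$ has a block of size $k$. If $k$ is even, we obtain $q_h(v)=g(\tau^{h-1}p,\tau^{h-1}p)\ge0$ on $\ker T^k$, again contradicting the definition of $k$. The claim follows.

\emph{Step 3: non-exceptional eigenvalues.} By Steps 1 and 2 and Lemma~\ref{l6}(ii), it suffices to show that \eqref{exc}, with $\ell=k$, implies that $\lambda$ is exceptional. Assume \eqref{exc}, so that $\lambda=\pm1$ and $k=2h$.

If $T^k\ne0$, Step 1 provides $y=(x,p)$ with $T^{2a}y=0$, $q_a(y)=1$ and $a>h$. Then $T^{a-h}y\in\cS_\lambda^0$, so $\tau^{a-h}p\in\cW$. It follows that $\tau^{a+h}p=0$, hence $\tau^{2a-1}p=0$, and that $\Gamma\tau^ip=0$ for $i\ge a-1$. Now \eqref{star} gives $q_a(y)=0$, a contradiction.

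Thus $T^k=0$, so $\cW=\R^\nu$ and $\Gamma\tau^{h-1}=0$. The off-diagonal block of $T^{k-1}$ is a sum of terms $\pm(\tau^*)^i\Gamma\tau^j$ with $i+j=2h-2$, so it vanishes. Hence $\rank T^{k-1}=2$. Any $v_0=(0,p)$ with $\tau^{k-1}p\ne0$ has $q_h(v_0)=0$, and $T^{k-1}v_0=(0,\tau^{k-1}p)$ is a vertical eigenvector. So $\lambda$ is exceptional.

\emph{Step 4: exceptional eigenvalues.} The zero set of $q_h$ is the union of $\cS_\lambda$ and $\cP_0=\ker T^{k-1}+\R v_0$. An admissible $\cM$ lies in this union, hence in one of the two hyperplanes. The vertical eigenvector $T^{k-1}v_0$ is $\omega$-orthogonal to $\cP_0$. If $\cM\subseteq\cP_0$, this eigenvector would belong to $\cM^\circ=\cM$. Therefore every admissible subspace lies in $\cS_\lambda$.

In particular, $\cS_\lambda=\R^\nu\times\cW_1$ for some $\cW_1$. Since $\cS_\lambda\supseteq\ker T^{k-1}\supseteq\im T$, this subspace is invariant and $\cW_1\supseteq\im\tau$. By Step 2, $\tau^{k-2}\cW_1\supseteq\im\tau^{k-1}\ne0$. The symmetric form $\omega(v,T^{k-1}v')$ vanishes on $\cS_\lambda$, by polarization. Lemma~\ref{l6}(ii), with the odd number $\ell=k-1$, shows that the admissible subspaces span $\cS_\lambda$.
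\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Lemma~\ref{l4} and Propositions~\ref{p1} and \ref{p2} show that the graphs span $\cS$. As they are Lagrangian, their intersection is $\cS^\omega$. This proves (i).

The projection $(x,p)\mapsto x$ maps $\cS^\omega$ bijectively onto the subspace where all solutions of CGDARE($\Sigma'$) agree. Therefore
\[
d_*(\Sigma)=d_*(\Sigma')=n'-\dim\cS^\omega=\dim\cS-n'.
\]
A block of size $s$ contributes $\min\{s,k\}$ to $\dim\ker(Z-\lambda I)^k$. On such a block, $T^j\ker T^{k+2j}$ is the image of $T^{\max\{j,\,s-k-j\}}$. The least of these exponents over $j\ge0$ is $\max\{0,\lceil(s-k)/2\rceil\}$, so the block contributes $\min\{s,\lfloor(s+k)/2\rfloor\}$ to $\dim\cS^0_\lambda$. For an exceptional $\lambda$, $\cS_\lambda$ is a hyperplane of $\cS_\lambda^0=\cH_\lambda$. This proves (ii).

By (i), $\cS^\omega$ is neutral, $Z$-invariant, free of non-zero vertical vectors, and contained in the graph of every solution. Lemmas~\ref{l2} and \ref{l3} thus give a reduction of order $n'-\dim\cS^\omega=d_*(\Sigma)$. Theorem~\ref{th1} makes it regular without increasing the order. By Section 2, no reduction has smaller order. This proves (iii).
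\end{proof}

\begin{corollary}
A solvable CGDARE($\Sigma$) that satisfies \eqref{sign} has exactly one solution if and only if the right-hand side of \eqref{order} is zero.
\end{corollary}

\subsection{The role of the sign condition}

Theorem~\ref{th1} needs no sign condition. For the minimal order the situation is different.

\begin{proposition}\label{hard}
For regular triples with rational entries, $Q=0$, $S=0$ and indefinite $R$, deciding whether $d_*(\Sigma)>0$ is NP-hard.
\end{proposition}
\begin{proof}
Since $X=0$ is a solution, the question is whether there is another one. We reduce from Exact Cover by 3-Sets, which is NP-complete \cite{GJ}: given three-element subsets $C_1,\dots,C_r$ of $\{1,\dots,3q\}$, with $q\ge1$, decide whether some of them partition this set.

Index the coordinates by $r+1$ ordered lists. List $0$ is $(\alpha_0,1,\dots,3q,\beta_0)$. For $C_i=\{a,b,c\}$, list $i$ is $(\alpha_i,(i,a),(i,b),(i,c),\beta_i)$. Let $P$ be the adjacency matrix of the graph whose edges are the pairs $\{\alpha_i,\beta_i\}$ and $\{a,(i,a)\}$. Let $A^\top$ be block diagonal, with an upper Jordan block of eigenvalue $i+2$ on list $i$. Put
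\[
G=APA^\top-P,\qquad B=[\,I\ \ G/2\,],\qquad R=\mat{0&I\\I&0},
\]
so that $BR^{-1}B^\top=G$.

The complementary Lagrangian subspaces $\R^n\times\{0\}$ and $\{(Pp,p)\}$ are $Z$-invariant. On them $Z$ acts as $A$ and $A^{-\top}$, which have disjoint spectra. The invariant Lagrangian subspaces are therefore
\[
(\cU^\perp\times\{0\})\oplus\{(Pp,p):p\in\cU\},\qquad A^\top\cU\subseteq\cU .
\]
Such a subspace is a graph if and only if the form $P$ is non-degenerate on $\cU$. The choice $\cU=\{0\}$ gives $X=0$. The $A^\top$-invariant subspaces are the coordinate subspaces obtained by selecting an initial segment of each list.

Suppose that a non-empty selection gives a non-singular principal submatrix of $P$. This submatrix has no zero row. So the selection contains $\beta_i$ whenever it contains $\alpha_i$, and hence consists of whole lists. For the same reason it includes list $0$. For any selection of this kind, the submatrix is, up to a permutation, a direct sum of blocks $\smat{0&1\\1&0}$ and of $\smat{0&M\\M^\top&0}$. Here the columns of $M$ are the unit vectors $e_a\in\R^{3q}$, one for each selected pair $(i,a)$. The submatrix is non-singular if and only if $M$ is a permutation matrix, that is, if and only if the selected sets form an exact cover.
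\end{proof}

Formula \eqref{order} itself fails without \eqref{sign}. For $r=0$ in this construction, the only solution is $X=0$. Yet $Z$ has two Jordan blocks of size $n$, at $2$ and $1/2$, both with non-vertical eigenvectors, so \eqref{order} would give $n$.

\section{Numerical examples}

Let $J_n(\lambda)$ be the upper Jordan block of order $n$, and let $e_i$ be the unit vectors. In both examples $Q=0$, $S=0$ and $R=1$. Thus $\Pi\ge0$, the triple is regular, and the procedure of \cite{NF} leaves the equation unchanged.

\begin{example}\label{ex1}
Let $n\ge3$, $A=J_n(1)$ and $B=e_{n-1}$. The only eigenvalue of $Z$ is $1$, and its eigenspace is spanned by $(e_1,0)$ and $(0,e_n)$. The coordinates of Lemma~\ref{l5} can be taken to be the original ones, and $\Gamma\tau^j=0$ exactly when $j\ge n-1$. By \eqref{star}, $T$ has nilpotency index $2n-2$ and $q_{n-1}\ge0$. So the Jordan blocks have sizes $2n-2$ and $2$.

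The vector $v=(e_n,e_{n-1})$ satisfies $Tv=-\frac12(0,e_n)$, $T^2v=0$ and $q_1(v)=-\frac12$. Hence $k_1=2$. The eigenvalue is not exceptional, since $T^2\ne0$. Formula \eqref{order} gives
\[
d_*(\Sigma)=n+2-n=2.
\]
Here $\cS=\R^n\times\operatorname{span}\{e_{n-1},e_n\}$, and the reduced equation has $A=J_2(1)$ and $B=e_1$. Solving it directly, we find that the solutions of the original equation are
\[
X=\diag\left(0_{n-2},\ \mat{0&b\\b&\xi}\right),\qquad b\in\{0,2\},\quad\xi\in\R .
\]
If instead $A=J_n(2)$, then $Z$ has one block of size $n$ at $2$, with eigenvector $(e_1,0)$, and one at $1/2$, with the vertical eigenvector $(0,e_n)$. Thus $k_2=n$, $k_{1/2}=0$ and $d_*(\Sigma)=0$, so $X=0$ is the only solution.
\end{example}

\begin{example}
Let $A=J_2(1)$ and $B=0$. Then $Z=\diag(A,A^{-\top})$ has two blocks of size $2$. The form $q_1$ is indefinite, so $k_1=2$. The vector $v_0=(0,e_1)$ shows that the eigenvalue $1$ is exceptional, and \eqref{order} gives $d_*(\Sigma)=4-1-2=1$. Indeed, the symmetric solutions of $X=A^\top XA$ are $X=\diag(0,\xi)$, $\xi\in\R$. The term $\eta$ in \eqref{order} therefore cannot be omitted.
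\end{example}

\section*{Concluding remarks}

The reduction of CGDARE($\Sigma$) to a regular equation does not require a semidefinite Popov matrix. For solvable equations with a nonnegative Popov function, it can be continued down to the least possible order, given by \eqref{order}. This second stage uses the Jordan structure of the symplectic matrix. It is an exact algebraic construction, and we make no claim about its numerical robustness.

\end{document}
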